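# Approximate Incremental Pruning: The Precision Cost of Output-Sensitive Updates in Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental pruning computes the value function of an action in a partially observable Markov decision process (POMDP) in time polynomial in the size of its smallest exact representation. We ask whether the same can be done relative to the smallest *approximate* representation. The usual device, pruning with a tolerance, fails: it can be exponentially slower than exact pruning. We give a randomized algorithm that, with $k$ observations, achieves error $O(k\epsilon)$ in time polynomial in the input and in the size of the smallest $\epsilon$-approximation. The factor $k$ is optimal under the randomized exponential-time hypothesis. More generally, error $\Theta(k\epsilon/b)$ corresponds to a polynomial of degree $\Theta(b)$.

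## 1 INTRODUCTION

An agent in a POMDP cannot see its state, so it acts on an *information state*, a probability distribution over states. Finite-horizon value functions are piecewise linear and convex on the information states, and are stored as sets of vectors. The expensive step of a dynamic-programming (DP) update adds $k$ such functions, one for each observation. There are exponentially many ways to combine their vectors, although often only a few are needed.

Incremental pruning (Zhang & Liu 1996) adds the functions one at a time and discards useless vectors after each addition. Cassandra, Littman, and Zhang (1997) showed that no pruned intermediate set is larger than the final one. The running time is therefore polynomial in the sizes of the input and the answer. Later work made the linear programs smaller (Feng & Zilberstein 2004; Hansen & Bowman 2020). Fukuda (2004) obtained a similar guarantee for Minkowski sums of polytopes.

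An exact answer can be huge even when a few vectors approximate it well, and Cassandra, Littman, and Zhang left tunable precision to future work. Pruning with a tolerance $\epsilon$ is known to give error $O(k\epsilon)$ (Feng & Hansen 2001; Varakantham et al. 2007). Those analyses do not bound the running time in terms of the smallest approximation. Geometric algorithms with guarantees of that kind start from an explicit list of vectors (Clarkson 1993; Blum, Har-Peled, & Raichel 2019), and here the list is exponentially long. Other methods require a fixed dimension (Arya, da Fonseca, & Mount 2018) or a fixed relative precision (Bhattacharyya, Kannan, & Kumar 2023).

In this paper, we ask the following question. *If $N$ vectors suffice for error $\epsilon$, what error can be achieved in time polynomial in $N$ and the input?* We find that the answer is $\Theta(k\epsilon)$, under a standard complexity assumption, and that pruning with a tolerance does not achieve it. To our knowledge, the algorithm given here is the first with such a guarantee when the dimension, the number of observations, and the precision are all unrestricted.

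## 2 APPROXIMATE DP UPDATES

Let there be $n\ge2$ states, and let $\Delta$ be the simplex of information states. A finite set $U$ of $n$-vectors represents the function $V_U(x)=\max_{\alpha\in U}x\cdot\alpha$ on $\Delta$. We identify an affine function on $\Delta$ with the vector of its values at the corners. The *cross sum* of two sets is $A\oplus B=\{\alpha+\beta\mid\alpha\in A,\beta\in B\}$. We write $[k]$ for $\{1,\dots,k\}$.

Fix an action $a$ with reward vector $r^a$, a discount rate $\gamma>0$, and a set $S$ representing the current value function. For each observation $z\in[k]$, let $A_z$ consist of the vectors

$$s\mapsto \frac{r^a(s)}{k}+\gamma\sum_{s'}\alpha(s')\Pr(z|s',a)\Pr(s'|s,a),\qquad \alpha\in S. \tag{1}$$

The updated value of the action is

$$V=\sum_{z}V_{A_z}=V_{A_1\oplus\cdots\oplus A_k}. \tag{2}$$

The full update is a union over actions, so we concentrate on Equation 2.

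We allow the $A_z$ to be arbitrary, because every family arises from Equation 1 up to repetition of coordinates. To see this, use states $(s,z)$ and zero reward. From $(s,z')$, move to $(s,z)$ for a uniformly random $z$, which is observed. Let the $j$th vector of $S$ have at $(s,z)$ the value $k/\gamma$ times entry $s$ of the $j$th vector of $A_z$, padding shorter sets by repetition. Equation 1 then returns $A_z$ with each coordinate repeated $k$ times.

The input consists of sets $A_1,\dots,A_k$ of rational vectors and a rational $\epsilon>0$. Let $\ell$ be its length in bits, let $m\ge2$ bound the sizes of the sets, and let $R=\max(\epsilon,\text{largest absolute entry})$. For $I\subseteq[k]$, put $A_I=\bigoplus_{z\in I}A_z$ and $V_I=V_{A_I}$. A maximizing vector $\mathrm{best}_I(x)\in A_I$ is easy to find for any given $x$, by maximizing in each set separately.

A set $U$ is a *$\delta$-approximation* of a function $f$ if $f-\delta\le V_U\le f$ on $\Delta$. Define

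$$N=\min\{|U|\mid U\text{ is an }\epsilon\text{-approximation of }V\}. \tag{3}$$

The vectors in Equation 3 need not belong to the cross sum. An algorithm has *loss* $\lambda$ if it always returns a $\lambda\epsilon$-approximation of $V$. It is *output-sensitive* if its expected running time is polynomial in $\ell$ and $N$.

## 3 PURGING WITH A TOLERANCE

Lark's filter (White 1991) starts with the best vectors at the corners of $\Delta$. It then tests each remaining vector by linear programming. If the vector beats all those kept so far at some information state, the filter keeps the best vector at that state. Otherwise the vector is discarded. With *tolerance* $\epsilon$, the vector must win by more than $\epsilon$. The result is a subset that $\epsilon$-approximates the filter's input.

Incremental pruning filters each $A_z$, and then repeats $W\leftarrow\mathrm{FILTER}(W\oplus A_z)$. A tolerance can destroy its efficiency.

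**Theorem 1** *For each $k\ge2$ there are sets with $n=2k$ and $m=2k+1$ such that every $V_I$ is represented exactly by $O(k^2)$ vectors, but incremental pruning with tolerance $1$ keeps at least $2^k$ vectors.*

**Proof**: Use states $z^+$ and $z^-$ for $z\in[k]$, and write $y(s)=kx(s)$. Define

$$u_z^{\pm}=\pm\bigl(y(z^+)-y(z^-)\bigr),\qquad w_s=20y(s)-19,$$

$$A_z=\{1,u_z^+,u_z^-\}\cup\{w_s\mid s\ne z^+,z^-\}.$$

If every $y(s)\le1$, the constant $1$ is best in every set. Otherwise, let $s$ maximize $y(s)$. Then $w_s>y(s)>1$, so $w_s$ is best in each of the $k-1$ sets containing it. Hence $1+2k(2k+1)$ vectors represent any $V_I$.

Now filter $A_z$ with tolerance $1$. Each of its $2k$ nonconstant vectors is the unique winner at a corner, and is kept. The constant is discarded, since $\max(u_z^+,u_z^-)\ge0$.

Given signs $\sigma_1,\dots,\sigma_k$, set $y=0.9$ on the states $z^{\sigma_z}$ and $y=0.1$ on the others. At this information state $u_z^{\sigma_z}=0.8$, while every other surviving vector of $A_z$ has value at most $-0.8$. Thus $\sum_{z\le j}u_z^{\sigma_z}$ beats every other combination of the first $j$ filtered sets by at least $1.6$. If it is presented to the filter, it must be kept. By induction on $j$, all $2^j$ such sums are kept. □

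The early removal of one vector exposes complexity that the true function does not have. Our replacement for the filter can therefore return vectors of $A_I$ that were not in its input.

## 4 AVERAGING INFORMATION STATES

The *shortfall* of $\omega\in A_I$ at $x$ is $V_I(x)-x\cdot\omega\ge0$. We say that $\omega$ *serves $x$ within $t$* if its shortfall is at most $t$. This section shows how to find a vector that serves a large part of any given list of information states. Lists may contain repetitions.

For a list $X$ with mean $\bar x$, define its *gap*

$$J_I(X)=\frac1{|X|}\sum_{x\in X}V_I(x)-V_I(\bar x). \tag{4}$$

The gap is easy to compute, and it equals the mean shortfall of $\mathrm{best}_I(\bar x)$ on $X$. If $X$ is divided into groups $X_1,\dots,X_b$ of equal size, with means $\bar x_1,\dots,\bar x_b$, then Equation 4 gives

$$J_I(X)=\frac1b\sum_iJ_I(X_i)+J_I(\bar x_1,\dots,\bar x_b). \tag{5}$$

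These facts are familiar in clustering, where the gap is called Bregman information (Banerjee et al. 2005).

The next lemma plays the role that monotonicity of set sizes plays in the exact analysis.

**Lemma 1** *The simplex $\Delta$ can be partitioned into at most $N$ cells so that $J_I(X)\le\epsilon$ for every $I$ and every list $X$ lying in one cell.*

**Proof**: Take an $\epsilon$-approximation $U$ of $V$ of size $N$, and assign each $x$ to a vector of $U$ that is best there. If all of $X$ is assigned to $\alpha$, the mean of $V$ over $X$ is at most $\bar x\cdot\alpha+\epsilon\le V(\bar x)+\epsilon$. So $J_{[k]}(X)\le\epsilon$. Finally, $J_I=\sum_{z\in I}J_{\{z\}}$, and every term is nonnegative by convexity. □

### 4.1 MERGING

The cells are unknown, and a list with small gap need not lie in one cell. However, the mean of a list is itself an information state, so Lemma 1 applies to it in turn. This lets us multiply the size of a list while only adding to its gap. The repeated use of collisions resembles the method of Blum, Kalai, and Wasserman (2003).

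Fix an integer $b\ge2$ and a nonempty set $I$. Let $L$ be the least integer with $b^L\ge2|I|$. We assume for now that $N$ is known.

```
MERGE(X)
1  G ← the members of X, as one-element groups
2  repeat L times
3     G' ← ∅
4     while |G| > (b−1)N
5        among the first (b−1)N+1 groups of G, find b
            whose means form a list with gap at most ε
6        remove them from G and add their union to G'
7     G ← G'
8  return any group of G

POPULAR(X)
1  repeat
2     Y ← MERGE(2N·b^L independent uniform draws from X)
3     ω ← best_I(mean of Y)
4  until ω serves at least |X|/(22mN) members of X within 2Lε
5  return ω
```

Figure 1: Finding a vector that serves many information states.

**Lemma 2** *Given a list of $2Nb^L$ information states, MERGE returns a sublist of length $b^L$ with gap at most $L\epsilon$.*

**Proof**: Among any $(b-1)N+1$ means, some $b$ share a cell. By Lemma 1, line 5 therefore succeeds, after examining at most $\binom{bN}{b}\le(eN)^b$ subsets. By Equation 5, the groups formed in pass $j$ have size $b^j$ and gap at most $j\epsilon$.

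Let $G_j$ be the number of these groups. Each pass leaves at most $(b-1)N$ groups unused, so $G_{j+1}+N\ge(G_j+N)/b$. Since $G_0=2Nb^L$, we get $G_L\ge N\ge1$. □

### 4.2 SAMPLING

There are at most $m^{|I|}$ vectors in $A_I$. A counting argument in the style of Occam's razor (Blumer et al. 1987) shows that a group of size $2|I|$ is large enough.

**Lemma 3** *For every nonempty list $X$, each iteration of POPULAR passes the test in line 4 with probability at least $1/2$.*

**Proof**: Let $j=\lceil b^L/2\rceil\ge|I|$ and $p=1/(22mN)$. The mean shortfall of $\omega$ on $Y$ is at most $L\epsilon$. By Markov's inequality, $\omega$ serves at least $j$ of the draws within $2L\epsilon$.

Call a vector *rare* if it serves less than a fraction $p$ of $X$ within $2L\epsilon$. The probability that some rare vector of $A_I$ serves $j$ of the draws is at most

$$m^{|I|}\binom{2Nb^L}{j}p^j\le(4eNmp)^j=(4e/22)^j<\tfrac12.$$

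Outside this event, $\omega$ is not rare. □

## 5 APPROXIMATE INCREMENTAL PRUNING

We now pass from finite lists to the whole simplex, and then assemble the algorithm.

### 5.1 COVERING A SET OF VECTORS

We use the central-cut ellipsoid method in the following form (Grötschel, Lovász, & Schrijver 1988, Theorem 3.2.1 and its proof; for $d=1$, use bisection). Given $d$ and $0<\rho\le1/4$, a deterministic search proposes rational points $p_1,\dots,p_T\in\Re^d$, where $T=O(d^2\log(d/\rho))$. After proposing $p_i$ it receives a *cut*, which is a nonzero rational vector $c_i$. Whatever cuts it receives,

$$\mathrm{vol}\{p\mid \|p\|_2\le1,\ c_i\cdot p\ge c_i\cdot p_i\text{ for all }i\}<\rho^d/d!. \tag{6}$$

Each step takes polynomial time, and the points have bit length polynomial in $d$ and $\log(1/\rho)$.

Take $d=n-1$ and $\rho=\epsilon/(4kR)$, so that $T=O(n^2\log(nkR/\epsilon))$. Dropping one coordinate identifies $\Delta$ with a subset of the unit ball of volume $1/d!$.

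The procedure in Figure 2 runs one search for each input vector $\phi$, looking for a place where $\phi$ is much better than the vectors kept. The searches advance together, so a few new vectors answer all of them at once.

```
COVER(F, PICK, t)
1  W ← ∅; start one search for each φ in F
2  repeat T times
3     let each search φ propose a point x_φ
4     X ← the list of proposals that lie in Δ
5     while X ≠ ∅
6        ω ← PICK(X);  W ← W ∪ {ω}
7        delete from X the members that ω serves within t
8     give each search its cut
9  return W
```

Figure 2: A replacement for Lark's filter.

The cuts in line 8 are as follows. If $x_\phi\notin\Delta$, use a violated facet inequality of $\Delta$. Otherwise, take $\omega\in W$ serving $x_\phi$ within $t$, and keep the half-space

$$x\cdot(\phi-\omega)\ge x_\phi\cdot(\phi-\omega). \tag{7}$$

If $\phi-\omega$ is constant on $\Delta$, use any cut.

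**Lemma 4** *Let $F\subseteq A_I$. Suppose that, for every nonempty list $X$, PICK returns a vector of $A_I$ serving at least $|X|/K$ members of $X$ within $t$. Then COVER calls PICK at most $T(K\ln|F|+1)$ times, and returns $W\subseteq A_I$ with $V_W\ge V_F-t-\epsilon$.*

**Proof**: Each call shrinks $X$ by a factor of at most $1-1/K$, and initially $|X|\le|F|$. This gives the bound on calls.

For $\phi\in F$ and the final $W$, let

$$\Omega_\phi=\{x\in\Delta\mid x\cdot(\phi-\omega)>t\text{ for all }\omega\in W\}.$$

This set satisfies every cut given to the search for $\phi$. That is clear for facet cuts. Since $\phi\in A_I$, the right side of Equation 7 is at most the shortfall of $\omega$ at $x_\phi$, hence at most $t$. So $\Omega_\phi$ satisfies Equation 7, and is empty if $\phi-\omega$ is constant. By Equation 6, its volume is less than $\rho^d/d!$.

Suppose that $x_0\cdot\phi>V_W(x_0)+t+\epsilon$ for some $x_0\in\Delta$. We have $|x\cdot(\phi-\omega)|\le2kR$ on $\Delta$. Moving from $x_0$ to any point of $(1-\rho)x_0+\rho\Delta$ therefore changes $x\cdot(\phi-\omega)$ by at most $4kR\rho=\epsilon$. This smaller simplex lies in $\Omega_\phi$ and has volume $\rho^d/d!$, a contradiction. □

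### 5.2 COMPLEXITY ANALYSIS

With POPULAR as its subroutine, COVER adds error $(2L+1)\epsilon$, which is logarithmic in $|I|$. Adding the observations one at a time would give a bound of order $k\epsilon\log k$. We instead use a balanced tree, as in merge-and-reduce constructions (Agarwal, Har-Peled, & Varadarajan 2004). Most of its nodes involve few observations, so the logarithm disappears from the total. Figure 3 gives the complete algorithm, AIP.

```
AIP(A_1, ..., A_k, ε, b)
1  split [k] into consecutive blocks of size b (the last may be shorter)
2  for each block I:  W_I ← A_I
3  while more than one block remains
4     pair the blocks from the left, carrying over an unpaired last block
5     for each pair I', I''
6        replace it by I = I' ∪ I''
7        W_I ← COVER(W_I' ⊕ W_I'', POPULAR, 2Lε)
8  δ ← 18kε/b
9  return COVER(W_[k], SCAN, 2(δ+ε))

SCAN(X)
1  return the vector of W_[k] serving the most members of X within 2(δ+ε)
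```

Figure 3: Approximate incremental pruning.

**Theorem 2** *For every integer $b\ge2$, AIP has loss $54k/b+3$. It returns a subset of $A_1\oplus\cdots\oplus A_k$ of size*

$$O\bigl(N\cdot kn^2\log m\,\log(nkR/\epsilon)\bigr)$$

*in expected time $(mN)^{O(b)}\ell^{O(1)}$. The bounds on error and size hold on every run, and $N$ need not be known in advance.*

**Proof**: We first bound the error before line 9. The sets in line 2 are exact. Errors add under cross sums, and by Lemma 4 each execution of line 7 adds at most $(2L+1)\epsilon$.

In pass $j$ of the loop, $|I|\le2^jb$, so $L\le j+2$. The left block of each pair has exactly $2^{j-1}b$ members, so there are at most $k/(2^{j-1}b)$ pairs. The error of $W_{[k]}$ is thus at most

$$\frac{k\epsilon}{b}\sum_{j\ge1}\frac{2j+5}{2^{j-1}}=\frac{18k\epsilon}{b}=\delta.$$

Next consider SCAN. Any list $X$ has a sublist $Y$ of length at least $|X|/N$ in a single cell of Lemma 1. The best vector of $W_{[k]}$ at the mean of $Y$ has mean shortfall at most $\epsilon+\delta$ on $Y$. It therefore serves at least half of $Y$ within $2(\delta+\epsilon)$, and Lemma 4 applies with $K=2N$. The final error is at most

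$$\delta+2(\delta+\epsilon)+\epsilon=(54k/b+3)\epsilon.$$

The size bound follows from $|W_{[k]}|\le m^k$.

For the running time, each set in line 2 has at most $m^b$ vectors. Each set in line 7 has at most $T(22mNk\ln m+1)$ vectors, by Lemma 4. Each call to POPULAR takes at most two iterations in expectation. Since $b^L\le2bk$, an iteration evaluates at most $4Nbk(eN)^b$ gaps. The numbers involved come from sums of at most $k$ input vectors and means of at most $2bk$ proposals. The stated time bound follows.

Finally, only Figure 1 uses the value of $N$. Run it with a guess $N'$, initially $1$. Whenever the search in line 5 of MERGE fails, double $N'$ and restart. A failure implies $N'<N$, so $N'$ stays below $2N$. The proofs of Lemmas 2 and 3 use the true $N$ only to exclude such a failure. Hence each iteration of POPULAR either triggers a restart or passes its test with probability at least $1/2$, and the time bound holds for each guess. The error analysis is unchanged. □

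Applying AIP to every action and taking the union gives a full DP update with the same error. The output size depends only logarithmically on $m$, so the size overhead does not multiply from one stage of value iteration to the next.

## 6 LOWER BOUNDS

We now show that the loss in Theorem 2 is not an artifact of adding the sets in stages. The randomized exponential-time hypothesis (ETH) says that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c_0\nu})$.

**Theorem 3**

*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no output-sensitive algorithm has loss $k^{1-\eta}$ for a constant $\eta>0$.*

*(b) Under randomized ETH, there is a constant $c>0$ such that, for all fixed integers $k\ge b\ge1/c$, no algorithm for inputs with $k$ sets has loss $k/b$ and expected time $O((\ell N)^{cb})$. In particular, no output-sensitive algorithm has loss $o(k)$.*

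Both parts use sets that share most of their vectors. The shared vectors describe a polytope, away from which all the sets make the same choice. Let $C$ be a set containing $0$ and contained in every $A_z$, and put $h=V_C\ge0$.

**Lemma 5** *Suppose an algorithm has loss $\lambda$ and expected time at most $\tau(\ell,N)$, where $\tau$ is a nondecreasing polynomial. Then the following cases can be distinguished with bounded error, in time polynomial in $\ell$ and $\tau(\ell,|C|)$:*

1. *$V\le kh+\epsilon$ throughout $\Delta$.*
2. *Some $x\in\Delta$ has $h(x)=0$ and $V(x)>(\lambda+1)\epsilon$.*

**Proof**: Run the algorithm for $10\tau(\ell,|C|)$ steps. If it has not stopped, report case 2. Otherwise, maximize each output vector over the polytope $\{x\in\Delta\mid h(x)=0\}$ by linear programming. Report case 2 exactly when some value exceeds $\epsilon$.

In case 2, any output $W$ has $V_W(x)\ge V(x)-\lambda\epsilon>\epsilon$, so the report is correct. In case 1, the set $\{k\alpha\mid\alpha\in C\}$ is an $\epsilon$-approximation, so $N\le|C|$. The algorithm then stops in time with probability at least $9/10$. When it does, $V_W\le V\le\epsilon$ on the polytope. □

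### 6.1 INDEPENDENT SETS

**Proof of Theorem 3(a)**: Take a graph on $[k]$ with independence number $\iota$. Use $k+1$ states, and put $y(z)=kx(z)$ for $z\in[k]$. Let $C$ consist of $0$, the functions $2y(z)-2$, and the functions $2y(z)+2y(z')-2$ for edges $zz'$. Let $A_z=C\cup\{2y(z)-1\}$. Then

$$V-kh=\sum_z\max\bigl(0,\,2y(z)-1-h\bigr).$$

Each term is at most $1$, because $h\ge2y(z)-2$. For an edge $zz'$, the quantities $2y(z)-1-h$ and $2y(z')-1-h$ sum to at most $-h\le0$, so they are not both positive. Thus $V\le kh+\iota$. When $y$ is the indicator of a largest independent set, $h=0$ and $V=\iota$.

Lemma 5 therefore distinguishes $\iota\le\epsilon$ from $\iota>(\lambda+1)\epsilon$. Trying $\epsilon=1,\dots,k$, with repetition to reduce the error probability, approximates $\iota$ within a factor $\lambda+1$. For $\lambda=k^{1-\eta}$, this approximation problem is NP-hard (Håstad 1999; Zuckerman 2007). □

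### 6.2 CLIQUES

Randomized ETH implies that there is a $c_1>0$ such that, for every sufficiently large fixed $q$, no bounded-error algorithm detects a $q$-clique in a $\nu$-vertex graph in time $O(\nu^{c_1q})$ (Chen et al. 2006; for this form, see the proof of Theorem 14.21 of Cygan et al. 2015).

We encode a clique by the $k$ values of a polynomial $P$ of degree less than $q$. Marx (2013) used Reed–Solomon codes in this way to create large gaps. Here the polynomial is real, and all tests must be linear. We therefore introduce a second polynomial $Q$ as a stand-in for $P^2$. If the two nearly agree at $2q-1$ observations, they nearly agree at all of them.

**Proof of Theorem 3(b)**: Let $q=\lfloor b/4\rfloor$, which is large when $c$ is small. Take a graph on $[\nu]$. We use the following consequence of Lagrange interpolation: a polynomial of degree less than $j$ that is bounded in absolute value by $\beta$ at $j$ points of $[k]$ is bounded by $jk^{j-1}\beta$ on $[k]$. Put

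$$H=q\nu k^{q-1},\qquad M=80qk^{2q-2}.$$

*Construction.* Consider pairs $(P,Q)$ of real polynomials with $\deg P\le q-1$ and $\deg Q\le2q-2$. Give them the coordinates $P(1),\dots,P(q),Q(1),\dots,Q(2q-1)$. The pairs whose coordinates are nonnegative and sum to at most $3qH^2$ form a simplex with $3q$ corners, which we identify with $\Delta$.

Write $E=Q-P^2$. For $z\in[k]$ and integers $|v|\le H$, define

$$D_{z,v}=Q(z)-2vP(z)+v^2=E(z)+(P(z)-v)^2. \tag{8}$$

The first expression shows that $D_{z,v}$ is affine on $\Delta$. Call the following affine functions *violations*:

$$\pm(P(z)-v)-D_{z,v}\qquad(z\in[k],\ |v|\le H), \tag{9}$$

$$1-P(i)\quad\text{and}\quad P(i)-\nu\qquad(i\in[q]), \tag{10}$$

$$1-D_{i,u}-D_{j,v}\qquad(1\le i<j\le q;\ u,v\in[\nu]\text{ equal or nonadjacent}). \tag{11}$$

Let $g$ be the maximum of $0$ and all violations. Let $C$ consist of $0$ and $2M$ times each violation, so that $h=2Mg$. Put

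$$A_z=C\cup\{1-MD_{z,v}\mid |v|\le H\},\qquad \epsilon=2q-2.$$

Then

$$V-kh=\sum_z\max\Bigl(0,\ \max_v\,(1-MD_{z,v})-2Mg\Bigr). \tag{12}$$

*If there is a clique $u_1,\dots,u_q$, case 2 holds.* Let $P(i)=u_i$ for $i\in[q]$, and let $Q=P^2$. Since $P$ is integral at $q$ consecutive integers, it is integral at every integer. Also $|P|\le H$ on $[k]$, so the pair lies in $\Delta$.

Each $D_{z,v}$ is now the square of the integer $P(z)-v$. The violations in Equations 9 and 10 are therefore nonpositive. So are those in Equation 11, because there $(u,v)\ne(u_i,u_j)$. Hence $h=0$, and taking $v=P(z)$ in Equation 12 gives $V=k$. For $\lambda=k/b\le k/(4q)$, we have $(\lambda+1)\epsilon<k/2+2q\le k$.

*If there is no $q$-clique, case 1 holds.* Equation 9 gives

$$D_{z,v}\ge|P(z)-v|-g\ge-g. \tag{13}$$

Each term of Equation 12 is thus at most $\max(0,1-Mg)\le1$. It suffices to show that at most $2q-2$ terms are positive at any point.

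If term $z$ is positive, then $g<1/M$, and $D_{z,v}<1/M$ for some $v$. By Equation 13, $|D_{z,v}|<1/M$ and $|P(z)-v|<2/M$. Equation 8 then gives $|E(z)|\le1/M+4/M^2\le2/M$.

Suppose that $2q-1$ terms are positive. Since $\deg E\le2q-2$, interpolation gives $|E|\le1/20$ on $[k]$. We also have $g<1/20$. By Equation 10, each $i\in[q]$ has a vertex $u_i\in[\nu]$ with $\theta=|P(i)-u_i|\le1/2$. By Equations 8 and 13,

$$\theta-\tfrac1{20}\le D_{i,u_i}\le\tfrac1{20}+\theta^2\le\tfrac1{20}+\tfrac\theta2.$$

So $\theta\le1/5$, and $D_{i,u_i}\le1/20+1/25<1/10$. If $u_i$ and $u_j$ were equal or nonadjacent for some $i<j$, Equation 11 would give $g>4/5$. Hence $u_1,\dots,u_q$ is a clique, a contradiction.

*Running time.* For fixed $k$, we have $|C|=O(\nu^2)$ and $\ell=O(\nu^2\log\nu)$. Since $cb\ge1$, the assumed algorithm and Lemma 5 detect $q$-cliques in time $O(\nu^{c_2cb})$ for an absolute constant $c_2$. As $b\le8q$, this contradicts randomized ETH when $c$ is small enough.

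Finally, suppose an output-sensitive algorithm has loss $o(k)$. Choose $b\ge1/c$ so that $cb$ exceeds the degree of its time bound. Then choose $k\ge b$ so that its loss is at most $k/b$. This is the situation just excluded. □

## 7 DISCUSSION & CONCLUSIONS

Exact cross sums can be computed in time polynomial in their smallest representation. For approximate cross sums, the corresponding guarantee costs a factor $\Theta(k)$ in precision, under randomized ETH. Within the range $b\le k$, the factor can be reduced to $\Theta(k/b)$ by raising the degree of the polynomial to $\Theta(b)$, and no smaller order of degree suffices. Pruning with a tolerance has the right order of error, but can take exponential time even on inputs that are easy to solve exactly.

These results are theoretical. We have not implemented AIP or optimized its constants, and a practical version would need a cheaper search than the ellipsoid method. The guarantee also concerns a single update: $N$ is measured for each action, on the value function that the update actually receives.

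Two questions remain. Randomness enters only through Lemma 3, and we do not know whether a deterministic algorithm achieves loss $O(k)$. We also do not know the best loss over many stages when $N$ is measured on the exact value functions rather than on the computed ones.
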